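\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{theorem}[propo]{Theorem}
\newtheorem{definition}[propo]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\de}{{\rm d}}
\newcommand{\plim}{\operatorname{p.lim}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cG}{{\cal G}}
\newcommand{\AMPA}{{\sf AMP.A}}
\newcommand{\AMPZ}{{\sf AMP.0}}

\begin{document}

\title{Message Passing with a Floating Threshold:\\
Sharp Stability Limits, Failure, and Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Donoho, Maleki and Montanari proposed to compute the Lasso and Basis Pursuit estimates by approximate message passing (AMP) with a `floating' threshold, which needs no knowledge of the signal. The later convergence proofs for AMP use other thresholds. We analyze the floating rule itself, for Gaussian matrices and iid signals, letting the dimension grow before the number of iterations. We find that it can fail.

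For noisy data we give an exact criterion for local stability. For Basis Pursuit, the rule is locally stable for all signal laws and noise levels if and only if the undersampling ratio $\delta$ is at least $(1+e\sqrt\pi\,{\rm erf}\,1)^{-1}=0.1976\ldots$ For $\delta\le0.045$ it fails for every signal law, from almost every start. For noiseless sparse signals and zero penalty, the rule attains the $\ell_1$ phase transition from every start when $\delta\ge1/2$. At small sparsity $\eps$, however, it fails from almost every start up to $\delta$ of order $\sqrt{\eps/\log(1/\eps)}$, whereas $\ell_1$ minimization needs only about $2\eps\log(1/\eps)$. Finally, an explicit damping of the rule solves Basis Pursuit from every start, at every $\delta<1$, except possibly on the noiseless phase boundary itself.
\end{abstract}

\section{Floating Thresholds and State Evolution}

Our data are
\[
y=As_o+w_o,\qquad s_o\in\mathbb R^N,\quad y,w_o\in\mathbb R^n,
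\]
with $n/N\to\delta\in(0,1)$. The entries of $A$, $s_o$ and $w_o$ are independent, with laws ${\sf N}(0,1/n)$, $F$ and ${\sf N}(0,v)$. The law $F$ has finite variance. Throughout, $X\sim F$ and $Z\sim{\sf N}(0,1)$ are independent, $\eps=\prob\{X\ne0\}$, and the trivial case $v=\eps=0$ is excluded.

Given $\lambda>0$, we wish to minimize $\frac12\|y-Ax\|_2^2+\lambda\|x\|_1$ (the Lasso). For $\lambda=0$, we wish to minimize $\|x\|_1$ subject to $Ax=y$ (Basis Pursuit). In both cases $x$ is optimal if and only if, for some vector $\zeta$,
\begin{equation}\label{eq:kkt}
A^*\zeta\in\partial\|x\|_1,\qquad y-Ax=\lambda\zeta .
\end{equation}
Let $\eta(x;\theta)=\sgn(x)(|x|-\theta)_+$. The iteration proposed for these problems in \cite{DMM2} is
\begin{align}
x^{t+1}&=\eta(x^t+A^*z^t;\theta_t),\nonumber\\
z^{t+1}&=y-Ax^{t+1}+\hat b_tz^t,\qquad \hat b_t=\|x^{t+1}\|_0/n,\nonumber\\
\theta_{t+1}&=\lambda_t+\hat b_t\theta_t .\label{eq:float}
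\end{align}
It is called $\AMPA(\lambda)$ when $\lambda_t\equiv\lambda$, and $\AMPZ$ when $\lambda_t\equiv0$ or $\lambda_t\downarrow0$. We allow any deterministic schedule $0\le\lambda_t\to\lambda$. We start from $\theta_0>0$ and $z^0=y-Ax^0$, where the pairs $(s_{o,i},x^0_i)$ are iid, have finite variance, and are independent of $A$ and $w_o$. The usual choice is $x^0=0$.

\subsection{The Role of the Threshold}

The appeal of (\ref{eq:float}) is that any fixed point with $\theta>0$ satisfies (\ref{eq:kkt}), with $\zeta=z/\theta$. This holds for the prescribed $\lambda$, and nothing about $F$ or $v$ has to be known. The paper \cite{DMM2} states that the threshold finds the right level by itself.

To our knowledge this assertion has been neither proved nor refuted. Bayati and Montanari established state evolution \cite{BM11} and convergence of AMP to the Lasso \cite{BM12}, with thresholds calibrated from $F$ and $v$; see also \cite{FVRS}. The analysis of Basis Pursuit in \cite{LW21} likewise uses AMP with specially chosen parameters. The data-driven thresholds of \cite{MMB13,MMB18,LW24} fix the number of detections or minimize an estimate of the risk.

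The closest work is that of Ma, Kang, Silverstein and Baron \cite{MKSB}, who prove local stability, in finite dimension, for a variant of the floating rule. Their linearization applies in a neighborhood where no coordinate crosses the threshold, so that $\hat b_t$ is constant. On a macroscopic scale $\hat b_t$ reacts to $\theta_t$. We will see that this feedback can overshoot, even though the matrix is Gaussian and the problem is convex.

\subsection{State Evolution}

Write $\tau=\theta/\sigma$, and put
\begin{gather*}
P(a,\tau)=\prob\{|a+Z|>\tau\},\\
R(a,\tau)=\E\{[\eta(a+Z;\tau)-a]^2\},\\
b=\frac1\delta\,\E P(X/\sigma,\tau),\qquad m=\frac1\delta\,\E R(X/\sigma,\tau).
\end{gather*}
State evolution is the planar recursion
\begin{equation}\label{eq:se}
\sigma_{t+1}^2=v+m_t\sigma_t^2,\qquad \theta_{t+1}=\lambda_t+b_t\theta_t,
\end{equation}
started at $\sigma_0^2=v+\E(x^0_1-s_{o,1})^2/\delta$. From now on $\theta_t$ denotes this deterministic sequence.

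We use the following result of \cite[Theorem 1, Lemma 1]{BM11}; see also \cite[Theorem 4.2]{BM12}. Fix $t,t'$ and let $N\to\infty$. The empirical law of the coordinates of
\[
(s_o,\ x^t+A^*z^t,\ x^{t'}+A^*z^{t'})
\]
converges, with its second moments, to the law of $(X,X+H_t,X+H_{t'})$. Here $(H_t)$ is a centered Gaussian sequence independent of $X$. With $\plim$ denoting the limit in probability, $\E H_t^2=\sigma_t^2=\plim\|z^t\|^2/n$, and
\begin{align}
d_{t,t'}\equiv\E(H_t-H_{t'})^2&=\plim\|x^t-x^{t'}\|^2/n\nonumber\\
&=\plim\|z^t-z^{t'}\|^2/n .\label{eq:two}
\end{align}
The result is stated for deterministic thresholds. It extends to (\ref{eq:float}), and to (\ref{eq:damp}) below, by induction on $t$. Indeed $\eta$ is Lipschitz in both arguments, $\|A\|$ is bounded in probability, and $\hat b_t\to b_t$ because $X+H_t$ has no atoms.

\begin{definition}{\bf Success and Failure}.
All limits here are taken first in $N$ and then in the iteration number.
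The algorithm \emph{converges} if $d_{t,t'}\to0$ as $t,t'\to\infty$.
It \emph{solves the problem} if it converges and $(x^{t+1},z^t/\theta_t)$ satisfies both conditions (\ref{eq:kkt}) up to errors whose mean square tends to zero.
It \emph{recovers} $s_o$ if $\|x^t-s_o\|^2/N\to0$.
\end{definition}

An algorithm that does not converge cannot approach the minimizer in mean square. For $v=0$, recovery means $\sigma_t\to0$.

The phrase \emph{from almost every start} means for Lebesgue almost every $(\sigma_0,\theta_0)$. Each such statement below also holds for $x^0=0$ and almost every $(\theta_0,\lambda_0)$, with the rest of the schedule fixed.

\subsection{The $\ell_1$ Phase Transition}

Let $\phi$ and $\Phi$ be the standard normal density and CDF. At $a=0$, the functions $P$ and $R$ equal $P_0=2\Phi(-\tau)$ and $R_0=(1+\tau^2)P_0-2\tau\phi(\tau)$. Set
\[
P_\eps=\eps+(1-\eps)P_0,\qquad R_\eps=\eps(1+\tau^2)+(1-\eps)R_0 .
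\]
As $\sigma\to0$, $b$ and $m$ tend to $B=P_\eps/\delta$ and $M=R_\eps/\delta$. With $Q=-\tau B'=2(1-\eps)\tau\phi/\delta$, one has
\begin{equation}\label{eq:id}
\begin{gathered}
M=(1+\tau^2)B-Q,\qquad \tau M'=2(M-B),\\
\tau Q'=(1-\tau^2)Q,\qquad M''=2B .
\end{gathered}
\end{equation}
For $0<\eps<1$, $M$ therefore has a unique minimizer $\tau_\eps$. At that point $M=B$ and $Q=\tau^2B$, while $M<B$ on $(0,\tau_\eps)$. Put $\delta_\eps=R_\eps(\tau_\eps)$ and $\delta_1=1$. Then $\delta_\eps$ increases and $\tau_\eps$ decreases with $\eps$. At $\tau=\tau_\eps$,
\begin{equation}\label{eq:dt}
1-\delta_\eps=(1-\eps)(1-P_0),\qquad
\frac{\eps}{\delta_\eps}=1-\frac{\tau\Phi(-\tau)}{\phi(\tau)} .
\end{equation}

The curve $\delta=\delta_\eps$ is the Donoho--Tanner transition \cite{DT,DMM1}: noiseless Basis Pursuit returns $s_o$ with high probability when $\delta>\delta_\eps$. As $\eps\to0$, $\delta_\eps\sim2\eps\log(1/\eps)$. The point of this curve at which $\tau_\eps=\sqrt2$ will be decisive. It is
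\[
\delta_c=\frac1{1+e\sqrt\pi\,{\rm erf}\,1}=0.1976\ldots,\qquad \eps_c=0.0478\ldots
\]

We call the problem \emph{sparse} if $v=\lambda=0$ and $\delta>\delta_\eps$. We call it \emph{regular} if $v>0$, or if $v=\lambda=0$ and $\delta<\delta_\eps$. The latter includes Basis Pursuit for the generalized Gaussian signals of \cite{DMM2}.

\begin{propo}\label{pr:red}
For a regular problem, (\ref{eq:se}) with $\lambda_t\equiv\lambda$ has exactly one fixed point in $(0,\infty)^2$. For any schedule $\lambda_t\to\lambda$, the algorithm solves the problem if $(\sigma_t,\theta_t)$ tends to this point. Otherwise the algorithm does not converge.
\end{propo}

For $v>0$, existence and uniqueness are known \cite{BM12,LW21}. We include a short proof, since we need its formulas.

\section{Consequences for the Algorithms}

\subsection{Stability at the $\ell_1$ Solution}

Let $\cA=\{|X+\sigma Z|>\theta\}$ and $W=Z\sgn(X+\sigma Z)-\tau$. Define
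\[
\mu=\frac1\delta\,\E\{W^2;\cA\},\qquad \nu=\frac\tau\delta\,\E\{W;\cA\}.
\]

\begin{definition}{\bf Stability Margin}.
The stability margin of a regular problem is the value at its fixed point of
\[
\Delta=1+b+\frac{\nu^2}{1+\mu}-\tau^2b .
\]
\end{definition}

\begin{theorem}\label{th:crit}
Consider a regular problem.
\begin{enumerate}
\item[(a)] If $\Delta>0$ and $\lambda_t\equiv\lambda$, the algorithm solves the problem from every starting state near the fixed point, and state evolution converges exponentially fast.
\item[(b)] If $\Delta<0$, then for every schedule $\lambda_t\to\lambda$ the algorithm fails to converge from almost every start.
\end{enumerate}
\end{theorem}

In case (b) an eigenvalue lies below $-1$, so that deviations grow with alternating sign. The sign of $\Delta$ can often be read from $\delta$ alone.

\begin{theorem}\label{th:univ}
The following hold for regular problems.
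\begin{enumerate}
\item[(a)] Let $\lambda=0$. Then $\Delta>0$ for all $(F,v)$ if and only if $\delta\ge\delta_c$. If $\delta<\delta_c$, then $\Delta<0$ for every $F$ with $\delta-\delta_\eps>0$ small enough, and all small enough $v>0$.
\item[(b)] Let $\lambda=0$ and $\delta\le2\Phi(-2)=0.0455\ldots$ Then $\Delta<0$ for all $(F,v)$.
\item[(c)] If $\delta\ge1/3$, then $\Delta>0$ for all $(F,v,\lambda)$.
\end{enumerate}
\end{theorem}

For $v>0$ the margin is continuous in $\lambda$. The failures in (a) and (b) therefore extend to $\AMPA(\lambda)$ for small $\lambda>0$. In short, strong undersampling defeats the floating threshold, and letting $\lambda_t$ decay slowly does not help when the data are noisy.

\subsection{Phase Transitions for $\AMPZ$}

For a sparse problem $\ell_1$ minimization succeeds, and we ask whether $\AMPZ$ does too.

\begin{theorem}\label{th:sparse}
Consider a sparse problem, with $\lambda_t\equiv0$.
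\begin{enumerate}
\item[(a)] If $\delta\ge1/2$, the algorithm recovers $s_o$ from every start, and $\sigma_t\to0$ exponentially fast.
\item[(b)] If $\eps\ge\eps_c$, then for every $\tau_0>0$ the algorithm recovers $s_o$ from $(\sigma_0,\tau_0\sigma_0)$ for all small enough $\sigma_0$.
\item[(c)] Let $\eps<\eps_c$, let $\delta-\delta_\eps>0$ be small enough, and let the nonzero values of $X$ be bounded away from zero. Then $s_o$ is unstable: there are $c,\tau_0>0$ and arbitrarily small $\sigma_0$ such that $\sup_t\sigma_t\ge c$ from the start $(\sigma_0,\tau_0\sigma_0)$.
\item[(d)] There is an absolute constant $\eps_0>0$ such that, if $\eps\le\eps_0$ and
\[
\delta_\eps<\delta\le\sqrt{\frac{\eps}{500\log(1/\eps)}},
\]
then the algorithm fails to recover $s_o$ from almost every start, whatever the law of the nonzero entries.
\end{enumerate}
\end{theorem}

Parts (b) and (c) locate the exact point at which the region of local recovery leaves the Donoho--Tanner curve. Part (d) shows how far apart the two become. With $k=\eps N$ nonzeros, about $2k\log(N/k)$ measurements suffice for the linear program. The iteration meant to solve it still fails with on the order of $\sqrt{kN/\log(N/k)}$ measurements.

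\subsection{A Damped Threshold}

Damping is a familiar remedy for AMP with non-Gaussian matrices \cite{RSF}. Here only the threshold needs it, and so state evolution remains valid. Replace (\ref{eq:float}) by
\begin{equation}\label{eq:damp}
\theta_{t+1}=(1-\gamma)\frac{\|z^{t+1}\|}{\|z^t\|}\,\theta_t+\gamma\,(\lambda+\hat b_t\theta_t).
\end{equation}
This rule has the same fixed points, and again uses neither $F$ nor $v$.

\begin{theorem}\label{th:damp}
Use (\ref{eq:damp}) with $0<\gamma\le\delta/12$.
\begin{enumerate}
\item[(a)] If $\lambda=0$, then from every start the algorithm solves every regular problem, and recovers $s_o$ in every sparse problem.
\item[(b)] If $\lambda>0$ and $v>0$, it solves the problem from every starting state near the fixed point.
\end{enumerate}
In all these cases state evolution converges exponentially fast.
\end{theorem}

Apart from Theorems \ref{th:sparse}(a) and \ref{th:damp}(a), our positive results are local. In particular, we do not prove that the bound $1/2$ in Theorem \ref{th:sparse}(a) can be lowered to $\delta_c$.

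\section{Proofs}

We use the coordinates $(\xi,u)=(\log\sigma,\log\tau)$, and write $\cG_t$ for the map (\ref{eq:se}) in these coordinates.

\subsection{Three Lemmas}

\begin{lemma}\label{le:curve}
Consider any state.
\begin{enumerate}
\item[(a)] Define $\eps'\in[0,1]$ by $P_{\eps'}(\tau)=\delta b$. Then
\[
\delta m\ge R_{\eps'}(\tau)\ge(1+\tau^2)\delta b-2\tau\phi(\tau),
\]
and the first inequality is strict if $\eps>0$.
\item[(b)] For every $\eps'\ge\eps$,
\[
R_{\eps'}(\tau)-\delta m\ge2\,(P_{\eps'}(\tau)-\delta b)\ge0 .
\]
If $\eps'>\eps$, both inequalities hold with a positive margin, uniformly in $\sigma$ and for $\tau$ in compact subsets of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$P$ and $R$ are even in $a$. As $a$ runs from $0$ to $\infty$, the point $(R,P)$ moves from $(R_0,P_0)$ to $(1+\tau^2,1)$. We have $\partial_aR=2a(1-P)$ and $\partial_aP=\phi(\tau-a)-\phi(\tau+a)$, so
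\[
\frac{\de P}{\de R}=\frac{\phi(\tau)\int_0^\tau\cosh(az)\,\de z}{2\int_0^\tau\phi(z)\cosh(az)\,\de z}\in(0,\tfrac12).
\]
This slope is strictly increasing in $a$. Indeed $\phi$ decreases, and the densities proportional to $\cosh(az)$ on $[0,\tau]$ have monotone likelihood ratio.

Thus $P$ is a strictly convex function of $R$ and lies below its chord. Averaging over $a=X/\sigma$ gives the first inequality in (a). The second follows from (\ref{eq:id}). For (b), move the nonzero mass, and a further mass $\eps'-\eps$ from $a=0$, to $a=\infty$, and use the bound on the slope. The mass moved from $a=0$ provides the margins.
\end{proof}

\begin{lemma}\label{le:tau}
If $v=0$ and $\lambda_t\equiv0$, then $\inf_t\tau_t>0$ and
\[
\delta\,\tau_{t+1}^2\le\max\{0.93,\ \tau_t^2/(1+\tau_t^2)\}.
\]
\end{lemma}

\begin{proof}
Here $\tau_{t+1}^2=\tau_t^2b_t^2/m_t$. By Lemma \ref{le:curve}(a), $\delta b^2/m\le P_{\eps'}^2/R_{\eps'}$. The right side is convex in $\eps'$, so it is largest at $\eps'=1$ or $\eps'=0$. The first choice gives the second term of the maximum.

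For the other choice let $f=\tau^2P_0^2/R_0$, which tends to zero at $0$ and $\infty$. By (\ref{eq:id}), $\tau f'/f=2(P_0/R_0-2\tau\phi/P_0)$. At the maximum of $f$, therefore, $f=2\tau^3\phi(\tau)\le2\cdot3^{3/2}\phi(\sqrt3)<0.93$.

Finally, $b^2/m\ge P_0^2/(\delta(1+\tau^2))$. This exceeds $1$ for small $\tau$ and is bounded away from zero for bounded $\tau$. Hence $\inf_t\tau_t>0$.
\end{proof}

The next lemma adapts the stable-manifold argument that is used to show that gradient methods avoid saddle points \cite{LSJR}.

\begin{lemma}\label{le:null}
Let $J$ be a $2\times2$ matrix with real eigenvalues $\Lambda,\Lambda'$, where $|\Lambda|>1\ge|\Lambda'|$, and let $\ell,\ell'$ be the corresponding left eigenvectors. There is $\kappa>0$ with the following property. Suppose that $U$ is convex, $\ell$ is bounded on $U$, and $\|D\cG_t-J\|\le\kappa$ on $U$ for all large $t$. Then, from almost every start, the orbit does not eventually stay in $U$.
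\end{lemma}

\begin{proof}
Let two orbits lie in $U$ from a large time $t_0$ on, and let $w_t$ be their difference. If $\kappa$ is small, the cone $|\ell w_t|\ge|\ell'w_t|$ is invariant, and inside it $|\ell w_t|$ grows geometrically. Since $\ell$ is bounded on $U$, a nonzero $w_{t_0}$ lies outside the cone. The states at time $t_0$ whose orbits stay in $U$ thus lie on a Lipschitz graph, which is a null set.

It remains to check that preimages of null sets are null. The map (\ref{eq:se}) is real analytic, because $P(X/\sigma,\tau)$ and $R(X/\sigma,\tau)$ are bounded, uniformly in $X$, on a complex neighborhood of each $(\sigma,\tau)$. In the variables $(\sigma^2,\theta)$, its Jacobian determinant tends to $\delta^{-2}$ as $\theta\to0$. So the map is a local diffeomorphism outside a null set, as required.

For $x^0=0$, the same holds for the map $(\theta_0,\lambda_0)\mapsto(\sigma_1,\theta_1)$. Its determinant $\partial\sigma_1/\partial\theta_0$ is analytic, and negative for small $\theta_0$.
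\end{proof}

\subsection{Stability at the $\ell_1$ Solution}

The error $\eta(X+\sigma Z;\theta)-X$ equals $\sigma W\sgn(X+\sigma Z)$ on $\cA$, and $-X$ elsewhere. Its second moment is $\delta\sigma^2m$. By Stein's identity, its covariance with $Z$ is $\delta\sigma b$. Differentiating both under the expectation gives
\begin{equation}\label{eq:diff}
\begin{aligned}
\de(\sigma^2m)&=2\sigma^2\,(\mu\,\de\xi-\nu\,\de u),\\
\de(\theta b)&=\theta\,[(\mu+\nu)\,\de\xi+(b-\nu-\tau^2b)\,\de u].
\end{aligned}
\end{equation}
Whenever $\sigma^2=v+m\sigma^2$, we have
\begin{equation}\label{eq:cs}
0\le\mu<1,\qquad \nu^2\le\mu\,\tau^2b .
\end{equation}
The first holds because $\sigma^2(1-\mu)=v+\E\{X^2;\cA^c\}/\delta$. The second is Cauchy--Schwarz.

\begin{proof}[Proof of Proposition \ref{pr:red}]
\emph{The fixed point.} For fixed $\tau$, the function $v/\sigma^2+m$ decreases strictly in $\sigma$, from a value above $1$ to $R_0(\tau)/\delta$. Let $R_0(\tau_{\min})=\delta$. For $\tau>\tau_{\min}$ the function equals $1$ at a unique $\sigma(\tau)$, which is smooth in $\tau$. Put $\lambda(\tau)=\theta(1-b)$ along this curve.

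Near $\tau_{\min}$ we have $b\ge P_0/\delta>1$, so $\lambda(\tau)<0$. As $\tau\to\infty$, Lemma \ref{le:curve}(a) gives $b\to0$. Then $\lambda(\tau)>0$, and $\lambda(\tau)\to\infty$ if $v>0$. By (\ref{eq:diff}),
\[
\frac{\de\lambda}{\de u}=\theta\Big[1-b+\tau^2b+\frac{\nu^2}{1-\mu}\Big],
\]
which is positive wherever $\lambda(\tau)\ge0$. The fixed point thus exists, is unique, and is continuous in $\lambda$. It has $b\le1$.

\emph{Sufficiency.} Suppose $(\sigma_t,\theta_t)$ tends to the fixed point $(\sigma,\theta)$. Let $H,H'$ be centered and jointly Gaussian, independent of $X$, with variances $\sigma^2$ and $\E(H-H')^2=d$. Set
\[
K(d)=\delta^{-1}\,\E[\eta(X+H;\theta)-\eta(X+H';\theta)]^2 .
\]
Gaussian integration by parts gives, for $0<d<4\sigma^2$,
\[
K'(d)=\delta^{-1}\prob\{|X+H|>\theta,\ |X+H'|>\theta\}<b\le1 .
\]
So $K$ is increasing, and $K(d)<d$ for $d>0$. By (\ref{eq:two}), $\bar d=\limsup_{t,t'}d_{t,t'}$ satisfies $\bar d\le K(\bar d)$. Hence $\bar d=0$.

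Now let $\zeta=z^t/\theta_t$. Up to errors that vanish as $N\to\infty$,
\begin{gather*}
A^*\zeta+(x^t-x^{t+1})/\theta_t\in\partial\|x^{t+1}\|_1,\\
y-Ax^{t+1}-\lambda\zeta=z^{t+1}-z^t+(1-b_t-\lambda/\theta_t)z^t .
\end{gather*}
So the algorithm solves the problem. This part applies equally to (\ref{eq:damp}).

\emph{Necessity.} Suppose the algorithm converges. Then $\sigma_t$ and $\E\,\eta(X+\sigma_tZ;\theta_t)^2$ converge. Also $\theta_t$ is bounded, since $\delta\theta b\le\E|X+\sigma Z|$.

The limit of $\sigma_t$ is positive. This is clear if $v>0$. If $v=0$ and $\sigma_t\to0$, then $\liminf m_t\ge\delta_\eps/\delta>1$, a contradiction. Here we used that $m\to M$ uniformly for bounded $\tau$, and that $R(a,\tau)\ge\frac12\min(|a|,\tau)^2$.

Since $\E\,\eta(X+\sigma Z;\theta)^2$ is strictly decreasing in $\theta$, the sequence $\theta_t$ converges too. Its limit is not $0$, since then $b_t\to1/\delta>1$. The limit state is therefore the fixed point.
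\end{proof}

\begin{proof}[Proof of Theorem \ref{th:crit}]
By (\ref{eq:diff}), the Jacobian at the fixed point is
\begin{equation}\label{eq:jac}
J=\begin{pmatrix}\mu&-\nu\\ \nu&b-\tau^2b\end{pmatrix}.
\end{equation}
Let $\chi$ be its characteristic polynomial. By (\ref{eq:cs}),
\begin{gather*}
\det J\le\mu b<1,\\
\chi(1)=(1-\mu)(1-b+\tau^2b)+\nu^2>0,\\
\chi(-1)=(1+\mu)\Delta .
\end{gather*}
If $\Delta>0$, these three facts place both eigenvalues in the open unit disk, which gives (a). If $\Delta<0$, one eigenvalue is below $-1$ and the other lies in $(-1,1)$. Apply Lemma \ref{le:null} to a small disk around the fixed point, using $\lambda_t\to\lambda$, and then Proposition \ref{pr:red}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
Here and below, $\eps_*$ is defined by $\delta_{\eps_*}=\delta$, and $\tau_*=\tau_{\eps_*}$. For $\lambda=0$ the fixed point has $b=1$.

(a) We claim that $\tau<\tau_*$. Otherwise $P_{\eps_*}(\tau)\le\delta$, so that $\eps'\ge\eps_*>0$ in Lemma \ref{le:curve}(a). In particular $\eps>0$. This yields $\delta m>R_{\eps'}(\tau)\ge R_{\eps_*}(\tau)\ge\delta$, whereas $m\le1$. For $\delta\ge\delta_c$ we conclude that $\Delta\ge2-\tau^2>0$.

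Now let $\delta<\delta_c$ and $0<\eps<\eps_*$. Define $\bar\tau$ by $B(\bar\tau)=1$. Then $\bar\tau<\tau_\eps$, so $M(\bar\tau)<1$. For small $\sigma$, choose $\tau$ with $b=1$ and put $v=\sigma^2(1-m)$. This produces the fixed points for all small $v>0$. As $\sigma\to0$, we get $\tau\to\bar\tau$ and $\nu\to1-M(\bar\tau)$. As $\eps\uparrow\eps_*$, the resulting limit of $\Delta$ tends to $2-\tau_*^2<0$.

(b) From $P_0(\tau)\le\delta$ we get $\tau\ge2$. By (\ref{eq:cs}), $(1+\mu)\Delta\le2(1+\mu)-\tau^2<0$.

(c) It suffices to show $(\tau^2-1)b<1$ for $\tau>1$. Lemma \ref{le:curve}(a) gives $(1+\tau^2)b\le1+2\tau\phi/\delta$, so it is enough that $(\tau^2-1)\tau\phi(\tau)<\delta$. The left side is largest at $\tau^2=2+\sqrt3$, where it equals $0.3258\ldots$
\end{proof}

\subsection{Phase Transitions for $\AMPZ$}

\begin{proof}[Proof of Theorem \ref{th:sparse}(a)]
In this proof only, $B,M,Q$ are formed with $\eps_*$ in place of $\eps$. Thus $B=M=1$ and $Q=\tau_*^2$ at $\tau_*$. Also $\tau_*<1$, because $\tau_\eps=1$ corresponds to $\delta_\eps=0.4148\ldots$ By Lemma \ref{le:tau}, $\tau_t^2\le0.93/\delta$ for $t\ge2$.

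\emph{Step 1: $M\le2B$ when $\tau^2\le0.93/\delta$.} We have
\[
\delta(M-2B)=\eps_*(\tau^2-1)-(1-\eps_*)(2P_0-R_0).
\]
The function $2P_0-R_0$ has derivative $-2\tau P_0$, and exceeds $0.28$ at $\tau^2=1.86$. On the other hand, by (\ref{eq:dt}) and $\delta\ge1/2$,
\[
\frac{\eps_*(\tau^2-1)}{1-\eps_*}\le0.86\,\frac{\eps_*}{\delta}\,(1-P_0(\tau_*))\le0.86\sqrt{\frac2\pi}\,\frac{\tau_*\eps_*}{\delta}.
\]
Write $\tau_*=1/j-j$ with $0<j<1$. Birnbaum's inequality \cite{Birn} states that $\Phi(-\tau_*)/\phi(\tau_*)\ge j$. With (\ref{eq:dt}), it gives $\tau_*\eps_*/\delta\le j-j^3<0.385$. The last display is thus below $0.27$, which proves the step.

\emph{Step 2.} By (\ref{eq:id}), $\tau(Q/B)'=(Q/B)(2-M/B)$. Hence $Q/B$ is nondecreasing for $\tau^2\le\max(\tau_*^2,0.93/\delta)$.

For $\tau\le\tau_*$ we get $Q/B<1$, so $\tau^2B$ increases. Thus
\[
\tau^2B\le\tau_*^2,\qquad M\le B .
\]
For $\tau_*^2\le\tau^2\le0.93/\delta$ we get $M/B\le1+\tau^2-\tau_*^2\le\tau^2/\tau_*^2$. Thus
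\[
B\le1,\qquad M\le\min(2,\tau^2/\tau_*^2)\,B .
\]
In both cases the factor relating $M$ to $B$ is at most $2$. By Lemma \ref{le:curve}(b) with $\eps'=\eps_*$, these four inequalities therefore hold with $(b,m)$ in place of $(B,M)$. They do so with a uniform margin along the orbit.

\emph{Step 3.} Let $V=\max\{\theta,\ \tau_*^2\sigma^2/\theta\}$. The ratio of the first entry to the second is $\tau^2/\tau_*^2$. One iteration multiplies the first entry by $b$ and the second by $m/b$. Step 2 now gives $V_{t+1}\le cV_t$ for $t\ge2$, with a constant $c<1$. Since $\tau_*\sigma\le V$, the claim follows.
\end{proof}

For the other parts we study the dynamics near $\sigma=0$. By dominated convergence, as $\sigma\to0$ the map $\cG_t$ and its Jacobian approach those of
\begin{equation}\label{eq:tan}
\sigma^2\mapsto M\sigma^2,\qquad \omega\mapsto T(\omega)=\omega B^2/M,
\end{equation}
uniformly for $\omega=\tau^2$ in compact subsets of $(0,\infty)$. From (\ref{eq:id}),
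\begin{equation}\label{eq:T}
\frac{\de\log T}{\de\log\omega}=\frac BM-\frac QB,\qquad
T'=\frac{B^3}{M^2}-\frac{BQ}{M}\ge-\frac{Q^2}{4B}.
\end{equation}
The first expression equals $1-\omega+(B-M)^2/(BM)$. It is less than $1$, by the Cauchy--Schwarz inequality of (\ref{eq:cs}) in the limit $\sigma\to0$. In that limit $\mu=M$ and $\nu=B-M$, and the inequality is strict because $W$ is not constant. So $T(\omega)/\omega$ decreases strictly from $1/\delta$ to $0$, and $T$ has a unique positive fixed point $\bar\omega$.

\begin{proof}[Proof of Theorem \ref{th:sparse}(b)]
We first show that $Q^2<4B$, except at one point at most. For fixed $\tau$, the ratio $Q^2/B$ decreases in both $\eps$ and $\delta$, so we may take $(\eps,\delta)=(\eps_c,\delta_c)$.

The $u$-derivative of $\log(Q^2/B)$ is $2(1-\omega)+Q/B$. Since $0<Q/B<1+\omega$, any critical point has $1<\omega<3$. The second derivative there is $2(\omega-1)^2-4\omega<0$. Hence there is at most one critical point, and it is the global maximum. It is $\omega=2$, where $Q=2$ and $B=1$.

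By (\ref{eq:T}), $\omega+T(\omega)$ is then strictly increasing. With the monotonicity of $T(\omega)/\omega$, this gives
\[
|T(\omega)-\bar\omega|<|\omega-\bar\omega|\qquad(\omega\ne\bar\omega).
\]
As $T(\omega)>\omega$ near $0$, every orbit of $T$ tends to $\bar\omega$. This is an instance of the enveloping method \cite{Cull}.

At $\tau_\eps$ we have $B^2/M=\delta_\eps/\delta<1$, so $\bar\omega<\tau_\eps^2$. At $\bar\omega$, therefore, $B^2=M<B$, and so $M<1$. Choose a closed interval $I$ centered at $\bar\omega$ on which $M<1$. Then $T$ maps $I$ into its interior. For all small $\sigma$, the true map also preserves $I$, and it contracts $\sigma$ since $m\le M$. If $\sigma_0$ is small, the true orbit enters this region in finitely many steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sparse}(c)]
At $\delta=\delta_\eps$ we have $\bar\omega=\tau_\eps^2$ and $T'(\bar\omega)=1-\tau_\eps^2<-1$. Hence $T(T(\omega'))>\omega'$ for some $\omega'>\tau_\eps^2$. This persists for nearby $\delta$. Since $T\le1/\delta$, there is $\omega_0\in(\omega',1/\delta]$ with $T(T(\omega_0))=\omega_0$.

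Now $R_\eps\ge\delta_\eps$ everywhere, with a fixed positive gap for $\omega\ge\omega'$. For $\delta$ close to $\delta_\eps$, the product of the two values of $M$ on this cycle is therefore $g^4$ for some $g>1$. Along the cycle, (\ref{eq:tan}) multiplies $\sigma$ by $g^2$ every two steps.

Start both maps at $(\sigma_0,\omega_0)$ with $\sigma_0=cg^{-2k}$. Near the cycle and in the coordinates $(\xi,u)$, the map (\ref{eq:tan}) has some Lipschitz constant $L\ge1$. It differs from $\cG_t$ by $O(\sigma^p)$ for every $p$, by the assumption on $X$. Choose $p$ with $g^p>2L$.

As long as the two orbits are within distance $1$, their distance up to time $2k$ is at most $C\sum_{j\ge0}L^j(cg^{-j})^p\le2Cc^p$. Here $C$ does not depend on $k$ or $c$. For small $c$, induction shows that they stay within distance $1$. So $\sigma_{2k}\ge c/e$ for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sparse}(d)]
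Put $\rho=\eps/\delta$ and $L=4\log(1/\delta)$. The hypothesis gives $\rho\ge125\,\delta L$. As $\eps\to0$, both $\delta$ and $\rho\le\eps/\delta_\eps$ tend to zero.

From $\eps\omega\le R_\eps\le(1+\omega)P_\eps$ we get
\begin{equation}\label{eq:Tb}
\frac{\omega P_\eps}{\delta(1+\omega)}\le T(\omega)\le\frac{P_\eps^2}{\delta\eps}.
\end{equation}
Note that $P_0>0.15$ for $\omega\le2$, and $P_0\le e^{-\omega/2}\le\eps$ for $\omega\ge L$. Hence
\begin{equation}\label{eq:three}
\begin{aligned}
T(\omega)&\ge\omega/(20\delta)&&\text{for }\omega\le2,\\
T(\omega)&\ge\rho/2&&\text{for }\omega\ge1,\\
T(\omega)&\le4\rho\le1&&\text{for }\omega\ge L .
\end{aligned}
\end{equation}

Consider an orbit with $\sigma_t\to0$. By Lemma \ref{le:tau}, $\omega_t$ stays in a compact subset of $(0,\infty)$. So $\theta_t\to0$ and $\omega_{t+1}=T(\omega_t)+o(1)$. By the first two lines of (\ref{eq:three}), eventually $\omega_t\ge\rho/3$.

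On $[\rho/3,2]$ we have $T\ge\rho/(60\delta)>2L$. If $\omega_t\notin(2,L)$ at some large time, then from that time on the orbit alternates between $[\rho/3,2]$ and $[L,\infty)$. In that case
\[
\theta_{t+2}/\theta_t=b_tb_{t+1}\ge(0.15/\delta)(\rho/2)>1,
\]
which contradicts $\theta_t\to0$. The set $\Omega$ of limit points of $\omega_t$ therefore lies in $[2,L]$, and $T(\Omega)\subset\Omega$.

By (\ref{eq:Tb}), $\Omega$ is contained in the interval
\[
I=\{\omega:\ P_0\le2\delta L,\ \ P_\eps^2\ge2\delta\eps\}.
\]
Uniformly on $I$, as $\eps\to0$, we have $\omega\to\infty$ and $\eps/P_\eps\le\sqrt{\rho/2}\to0$. Since $P_0\sim2\phi/\tau$ and $R_0\sim4\phi/\tau^3$, it follows that
\[
Q/B\ge(1-o(1))\,\omega,\qquad B/M\le(1+o(1))\,\omega/2 .
\]
Thus $\de\log T/\de\log\omega\le-2$ on $I$ when $\eps$ is small.

So $T$ at least doubles the logarithmic diameter of $\Omega$, which forces $\Omega=\{\bar\omega\}$. At $\bar\omega$, the Jacobian of (\ref{eq:tan}) in $(\xi,u)$ has eigenvalues $1$ and $\Lambda\le-2$. The left eigenvector for $\Lambda$ is the coordinate $u$. Apply Lemma \ref{le:null} to a thin half-strip $\{\xi\le-C,\ |u-\frac12\log\bar\omega|\le1/C\}$. Every recovering orbit eventually stays in this strip, so such orbits come from a null set of starts.
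\end{proof}

\subsection{The Damped Threshold}

A subscript $+$ denotes the next iterate. Under (\ref{eq:damp}), state evolution updates $\sigma$ as before, while
\[
\tau_+=\tau\,[1+\gamma(r-1)],\qquad r=\frac{\lambda+b\theta}{\tau\sigma_+}.
\]

\begin{proof}[Proof of Theorem \ref{th:damp}]
\emph{Local convergence.} For a regular problem, the second row of (\ref{eq:jac}) becomes $(\gamma\nu,\,1-\gamma\beta)$, where $\beta=1-b+\tau^2b$. Lemma \ref{le:curve}(a) gives $\beta\le2+1/(2\delta)$, so $\gamma\beta<1$. By (\ref{eq:cs}),
\begin{gather*}
\det J\le\mu<1,\qquad \chi(1)=\gamma[(1-\mu)\beta+\nu^2]>0,\\
\chi(-1)=(1+\mu)(2-\gamma\beta)+\gamma\nu^2>0 .
\end{gather*}
This proves (b). It also gives the rate for regular problems in (a), once convergence is known. From now on $\lambda=0$.

\emph{A monotonicity inequality.} Work in $L^2\oplus\mathbb R$, with inner product $\langle(f,a),(f',a')\rangle=\E\{ff'\}/\delta+aa'$. Identify $Z$ with $(Z,0)$, so that $\|Z\|^2=1/\delta$. Put $k=\sigma_+/\sigma$ and
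\[
e=\big(\eta(X+\sigma Z;\theta)-X,\ \sqrt v\,\big)/\sigma_+ .
\]
Then $\|e\|=1$ and $\langle Z,e\rangle=b/k=r$. In the first component,
\[
(Z-ke)/\tau\in\partial|\cdot|\,(X+\sigma_+e).
\]
We compare with a triple $(\bar\sigma,\bar\tau,\bar e)$ satisfying
\[
\|\bar e\|=\langle Z,\bar e\rangle=1,\qquad (Z-\bar e)/\bar\tau\in\partial|\cdot|\,(X+\bar\sigma\bar e).
\]

For a regular problem, the fixed point supplies such a triple. For a sparse problem, take $\bar\sigma=0$ and $\bar\tau=\tau_*$. Enlarge $\{X\ne0\}$ to an event of probability $\eps_*$, independent of $Z$. On this event set $\bar e=Z-\tau_*\sgn X$, with $\sgn0=1$, and off it set $\bar e=\eta(Z;\tau_*)$. Let the second component be $0$. The requirements hold because $R_{\eps_*}(\tau_*)=P_{\eps_*}(\tau_*)=\delta$.

In both cases $\sigma_+e-\bar\sigma\bar e$ has second component zero. Monotonicity of the subdifferential gives
\[
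\Big\langle\frac{Z-ke}{\tau}-\frac{Z-\bar e}{\bar\tau},\ \sigma_+e-\bar\sigma\bar e\Big\rangle\ge0 .
\]
Let $p=\tau/\bar\tau$ and $q=\bar\sigma/\sigma$. Multiplying by $\tau/\sigma_+$ and expanding,
\begin{align}
D&\equiv(1-p)(r-1)+(k-1)(q/k-1)\nonumber\\
&\ge(p+q)(1-\langle e,\bar e\rangle)\ \ge\ \tfrac12(p+q)\,\delta\,(r-1)^2 .\label{eq:D}
\end{align}
The last step is Cauchy--Schwarz, applied to $r-1=\langle Z,e-\bar e\rangle$.

\emph{A Lyapunov function.} Let $h(x)=x-1-\log x$. This is the Bregman divergence of the Burg entropy, familiar from mirror descent \cite{BBT}. Set
\[
V=h(p)/\gamma+q+\log\sigma .
\]
Since $p_+=p[1+\gamma(r-1)]$ and $q_+=q/k$, direct calculation gives
\begin{align*}
V-V_+&=D+h(k)-h(1+\gamma(r-1))/\gamma\\
&\ge D+h(k)-\gamma(r-1)^2 .
\end{align*}
We claim that
\begin{equation}\label{eq:diss}
D+h(k)\ge\delta(r-1)^2/11 .
\end{equation}
Note that $0<r\le\delta^{-1/2}$, so $\delta|r-1|$ and $\delta(r-1)^2$ are at most $1$. If $p+q\ge1/4$, the claim follows from (\ref{eq:D}). If $k\notin[\frac12,2]$, it follows from $h(k)\ge1/6$.

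In the remaining case $|q/k-1|\le1$, and the definition of $D$ gives $\frac34|r-1|\le D+|k-1|$. Then either $D\ge|r-1|/8$, or $|k-1|\ge\frac58|r-1|$ and hence $h(k)\ge(k-1)^2/4\ge(r-1)^2/11$. This proves (\ref{eq:diss}). As $\gamma\le\delta/12$,
\begin{equation}\label{eq:dec}
V-V_+\ge\tfrac1{12}\max\{h(k),\ \delta(r-1)^2/11\}.
\end{equation}

\emph{Regular problems.} Up to a constant, $V=h(p)/\gamma+h(q)$, which has compact sublevel sets in $(0,\infty)^2$. By (\ref{eq:dec}), $k_t\to1$ and $r_t\to1$. Every limit point of the orbit is thus the unique fixed point. The sufficiency part of Proposition \ref{pr:red} completes this case.

\emph{Sparse problems.} Here $(b,m)=(rk,k^2)$, and we claim that this pair stays away from $(1,1)$. Otherwise take a subsequence along which $(b,m)\to(1,1)$. Since $b\le B$ and $B(\tau_\eps)<1$, we may assume that $\tau$ has a limit in $[0,\tau_\eps]$.

At this limit $M\le B$, while Lemma \ref{le:curve}(b) gives $M-1\ge2(B-1)\ge0$. Hence $B=M=1$. But $B=M$ only at $0$ and at $\tau_\eps$, where the common values are $1/\delta$ and $\delta_\eps/\delta$. This proves the claim.

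By (\ref{eq:dec}), $V$ therefore drops by at least a fixed amount at every step. Since $\log\sigma\le V$, $\sigma_t$ tends to zero exponentially fast.
\end{proof}

\end{document}
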